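# What Sublinear Updates Can Buy: Tight Worst-Case Ratios for Dynamic Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Unconstrained Submodular Maximization (USM) asks for a high-value subset of a changing ground set, using few oracle queries per change. With about $\sqrt n$ amortized queries, Banihashem et al. obtained the ratio $0.3$ under insertions and $0.264$ under mixed updates with known deletion times. Hajiaghayi then obtained $0.3177$ without deletion times. *What is the best ratio for a given query budget?* We answer this question for worst-case budgets. For every $p\ge2$ we characterize a constant $\rho_p$ that can be approached with $\tilde O(n^{1/p})$ queries per update under arbitrary updates, and that cannot be exceeded with $n^{1/(p-1)-\Omega(1)}$ queries even under insertions alone. We prove $0.353<\rho_2<0.403$. Amortization is strictly stronger: if no element is inserted twice, we maintain a $0.434$-approximation with $O(\sqrt n\log n)$ expected amortized queries and no knowledge of deletion times.

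## 1 Introduction

A function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is *submodular* if the gain from adding an element to a set never grows as the set grows. Cut and coverage functions are standard examples. *Unconstrained Submodular Maximization* (USM) asks for a set of maximum value, and it includes Max-Cut and Max Directed Cut. Offline, a uniformly random set is a $1/4$-approximation, and beating $1/2$ by a constant takes exponentially many queries [FMV11]. Double greedy attains $1/2$ with linearly many [BFNS15].

Dynamic submodular maximization was first studied under a cardinality constraint [Mon20, LMN+20]. Banihashem, Goudarzi, Hajiaghayi, Jabbarzade and Monemizadeh [BGH+26] gave the first algorithms for USM that beat $1/4$ with sublinear updates. They use $O(\sqrt n)$ amortized queries. Their ratio is $0.3$ for insertions or for deletions in a known order, and $0.264$ for mixed updates with known deletion times. Hajiaghayi [Haj26] removed the advance information and reached $0.3177$ with $\tilde O(\sqrt n)$ amortized queries. He also reached $1/4+\Omega(p^{-2})$ with $\tilde O(n^{1/p})$. These results lead to the following question: *what is the best ratio that a given sublinear budget allows?*

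**Theorem 1 (Informal).** *Consider fully dynamic USM with at most $n$ active elements and no information about future updates.*

1. *There are constants $\rho_2\ge\rho_3\ge\cdots$ with the following property, for all fixed $p\ge2$ and $\epsilon>0$. The ratio $\rho_p-\epsilon$ is attainable with $O(n^{1/p}\log^2n)$ worst-case queries per update. The ratio $\rho_p+\epsilon$ is unattainable with $o(n^{1/(p-1)}/\log^2n)$ worst-case queries, even without deletions.*
2. *We have $0.353<\rho_2<0.403$. An explicit algorithm attains $0.353$ with $O(\sqrt n\log n)$ worst-case queries, and with $O(\sqrt n)$ in the three settings of [BGH+26].*
3. *If no element is inserted twice, an explicit algorithm attains $0.434$ with $O(\sqrt n\log n)$ expected amortized queries. The ratio $8/17+\epsilon$ is unattainable with $o(n/\log^2n)$ expected amortized queries.*

Thus, for every $0<\gamma<1$, the approximation threshold for $n^{\gamma+o(1)}$ worst-case queries is exactly $\rho_{\lceil1/\gamma\rceil}$. It is the same whether deletions are absent, announced, or unannounced.

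We define $\rho_p$ by a variational formula and do not have a closed form for it. The algorithm approaching it uses a finite table, depending only on $p$ and $\epsilon$, whose size we do not bound. The best amortized ratio in part 3 remains open between $0.434$ and $8/17\approx0.471$.

### 1.1 Our Techniques

All our algorithms solve a *batch* problem. The ground set arrives in $p$ batches, and each batch pays only for a number of queries linear in its own size.

**Overview of the square-root algorithms.** As in [BGH+26], we prepare sets on a large first batch and extend them into a small second batch. On the first batch we change double greedy in two ways. It never accepts an element with probability above $1/2$, which protects against harm from the unseen batch. It also skips elements on which $f$ is already monotone. The result is a $0.434$-approximation unless adding the whole second batch sharply lowers the value of the first. Since $f$ is nonnegative, fresh elements can cause such a drop only $O(\log n)$ times in a phase. An amortized algorithm can afford to rebuild each time.

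**Unknown deletions.** We pad the output with one of several disjoint sets. The damage from deletions is then bounded by a sum of element weights, whichever solution was padded. A filter postpones the heavy elements to the next batch. This converts any batch algorithm into a fully dynamic one.

**The optimal ratio.** We define $\rho_p$ through instances in which good and bad elements look alike when their batch arrives. Such instances give the lower bound. By minimax, the absence of a worse instance gives an inequality between values and gradients. Its error term is a sum of one-dimensional regrets, which each batch can make small without seeing later batches.

### 1.2 Related Work

The closest works are [BGH+26] and [Haj26]. The buffer and the procedure Extend come from [BGH+26]. Extending a biased sample, balancing estimates through the value of the whole first batch, and using $p$ levels all appear in [Haj26]. Our inequality (2) follows that approach.

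Holding back heavy elements and sampling among the rest is an idea from deletion-robust maximization [KZK18, DFL+22]. Disjoint solutions are used against non-monotonicity in [AEF+20]. Rebuilding in the background is classical [Ove83], and [PR23] gives general reductions for known deletion orders.

Our lower bounds combine the symmetry-gap method [FMV11, Von13] with a count of possible answers, as in [LFKK22]. Chen and Peng [CP22] proved dynamic lower bounds under a cardinality constraint. The constant $8/17$ also appears as an offline hardness bound for matroids [FK26].

Turning the absence of gap instances into an algorithm is in the spirit of [Rag08]. A recent preprint [DR27] uses a closely related duality to determine an offline threshold for continuous submodular maximization. Online linear optimization is used to exploit gradient inequalities in [PA24]. Our version must also respect the order in which batches are revealed.

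### 1.3 Preliminaries

Write $f(B\mid A)=f(A\cup B)-f(A)$, $\mathrm{opt}(U)=\max_{S\subseteq U}f(S)$ and $x^+=\max(x,0)$. The random set $U(q)$ contains each element of $U$ independently with probability $q$. Subscripts such as $N_{\le i}$ denote unions, and $w(D)=\sum_{u\in D}w(u)$. Hidden constants may depend on $p$ and on accuracy parameters.

**Query model.** An oblivious adversary fixes $f$ and the updates. The active set after $t$ updates is $V_t$, where $V_0=\emptyset$ and $|V_t|\le n$ for a known $n\ge2$. Let $\mathrm{OPT}_t=\mathrm{opt}(V_t)$. As in [BGH+26, Haj26], only value queries are counted. A query may contain any elements inserted so far, including deleted ones. The oracle of [BGH+26] permits this. The set algorithms of [Haj26] query only active elements, and Remark 14 improves their square-root ratio under that restriction too.

**Definition 2.** *An algorithm has ratio $\rho$ if its output $S_t\subseteq V_t$ satisfies $\mathbb E f(S_t)\ge\rho\,\mathrm{OPT}_t$ for every $t$. It uses $q$ worst-case queries if no update ever takes more than $q$. It uses $q$ expected amortized queries if, for every $T$, the first $T$ updates take at most $qT$ in expectation.*

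We use three known facts about nonnegative submodular functions.

**Lemma 3.** *Let $S$ be fixed and let $Z$ be a random set, with arbitrary correlations. Suppose $\Pr[u\in Z]\le s$ for $u\notin S$ and $\Pr[u\notin Z]\le s'$ for $u\in S$. Then $\mathbb Ef(Z)\ge(1-s-s')f(S)$.*

*Proof.* Convexity of the Lovász extension [Lov83] gives $\mathbb Ef(Z)\ge\int_0^1f(\{u:\Pr[u\in Z]>r\})\,dr$. The set in the integrand is $S$ for $s<r<1-s'$. □

**Lemma 4 (from Lemma 2.3 of [FMV11]).** *For $O\subseteq N$,*
$$9\,\mathbb Ef(N(\tfrac13))\ge4f(\emptyset)+2f(O)+2f(N\setminus O)+f(N).$$

For disjoint $S$ and $N$, let $\mathrm{Extend}(S,N)$ be randomized double greedy started from the pair $(S,S\cup N)$. It makes $O(|N|+1)$ queries.

**Lemma 5 (Lemma 3.1 of [Haj26]; see also Theorem 2.5 of [BF24]).** *For all $O\subseteq N$ and all $\lambda,\mu>0$ with $4\lambda\mu\ge1$,*
$$(1+\lambda+\mu)\,\mathbb Ef(\mathrm{Extend}(S,N))\ge f(S\cup O)+\lambda f(S)+\mu f(S\cup N).$$

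The next lemma removes deleted elements from a solution.

**Lemma 6 (Repair).** *Let $R^1,\dots,R^k$ be disjoint sets and let $D=\{u_1,\dots,u_r\}$. Suppose $w(u_s)\ge f(u_s\mid R^j\setminus\{u_1,\dots,u_s\})^+$ for all $s,j$. Define $\mathrm{Repair}(S)=(S\cup R^j)\setminus D$ for a uniformly random $j$. Then, for every $S$,*
$$\mathbb Ef(\mathrm{Repair}(S))\ge(1-1/k)f(S)-w(D).$$

*Proof.* Lemma 3 gives $\mathbb Ef(S\cup R^j)\ge(1-1/k)f(S)$. Now remove $u_1,u_2,\dots$ in order. After step $s$ the set contains $R^j\setminus\{u_1,\dots,u_s\}$, so that step loses at most $w(u_s)$. □

## 2 The Explicit Dynamic Algorithms

We first present the subroutine shared by the two algorithms of this section.

### 2.1 Unconstrained Submodular Maximization in Batches

**Definition 7 (Batch algorithm).** *A $p$-batch algorithm receives disjoint sets $N_1,\dots,N_p$ in order. They are fixed independently of its coins. In stage $i$ it makes $O(|N_i|+1)$ queries, all inside $N_{\le i}$. It has ratio $\rho$ if its final output $S\subseteq N_{\le p}$ satisfies $\mathbb Ef(S)\ge\rho\,\mathrm{opt}(N_{\le p})$.*

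**Algorithm 1** Two batches

```
function Stage1(N₁)
    X ← ∅,  Y ← N₁
    for each u ∈ N₁ do
        a ← f(u | X),  b ← −f(u | Y − u)
        if b > 0 then                        (otherwise u is skipped)
            q ← min{1/2, a⁺/(a⁺ + b)}
            with probability q do X ← X + u, else do Y ← Y − u
    Q ← N₁(1/3),  Z ← Extend(∅, N₁)

function Stage2(N₂)
    return the best of Z, Extend(X, N₂), Extend(Y, N₂), Extend(Q, N₂)
```

**Lemma 8.** *Let $\mathrm{ALG}$ be the expected value returned by Algorithm 1, and let $\mathrm{OPT}=\mathrm{opt}(N_1\cup N_2)$. Then*
$$\mathrm{OPT}\le\tfrac{2209}{960}\mathrm{ALG}+\tfrac{49}{64}f(N_1)-f(N_1\cup N_2),\tag{1}$$
$$\mathrm{OPT}\le\tfrac{13}{4}\mathrm{ALG}-\tfrac{11}{18}f(N_1).\tag{2}$$

*Proof.* Let $O_1\cup O_2$ be optimal, with $O_i\subseteq N_i$. For $S\subseteq N_1$ put $h(S)=f(S\cup O_2)$ and $m(S)=f(S\cup N_2)$. Set $\lambda=\frac{16}{15}$ and $\sigma=\frac{15}{64}$, so that $4\lambda\sigma=1$. During the loop, let $P=(O_1\cup X)\cap Y$ and
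$$\Pi=h(P)+\lambda f(X)+m(Y)-(1-\sigma)f(Y).$$

We claim that $\Pi$ does not decrease in expectation. A skipped element changes nothing. For any other $u$, let $b'=-m(u\mid Y-u)\ge b$. Recall that $X\subseteq P\subseteq Y$. By submodularity, the expected loss in $h(P)$ is at most $(1-q)a$ if $u\in O_1$, and at most $qb'$ otherwise. The expected gain in the other terms is
$$\lambda qa+\sigma(1-q)b+(1-q)(b'-b).$$
Since $q\le1/2$, the last summand is at least $q(b'-b)\ge0$. It therefore suffices to show
$$\max\{(1-q)a,\;qb\}\le\lambda qa+\sigma(1-q)b.$$
If $a\le0$, then $q=0$ and the left side is zero. If $0<a\le b$, the inequality reads $ab\le\lambda a^2+\sigma b^2$, which follows from $4\lambda\sigma=1$. If $a>b$, then $q=1/2$ and it follows from $\lambda\ge1$. This proves the claim, so at the end of the loop
$$\mathbb E\Pi\ge\mathrm{OPT}+f(N_1\cup N_2)-\tfrac{49}{64}f(N_1).\tag{3}$$

Every element of the final $Y\setminus X$ was skipped, so its marginal on any subset of $Y$ is nonnegative. Hence $f(P)\le f(Y)$. Submodularity now gives
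$$h(P)\le h(X)+f(Y)-f(X),$$
$$h(P)\le h(Y)+m(P)-m(Y)\le h(Y)+m(X)-m(Y)+f(Y)-f(X).$$
Average these with weights $\frac25$ and $\frac35$, and substitute into $\Pi$:
$$\Pi\le\tfrac25\Big[h(X)+\tfrac16f(X)+\tfrac32m(X)\Big]+\tfrac35\Big[h(Y)+\tfrac{25}{64}f(Y)+\tfrac23m(Y)\Big].$$
Lemma 5 applies to both brackets and yields $\mathbb E\Pi\le(\frac{16}{15}+\frac{79}{64})\mathrm{ALG}=\frac{2209}{960}\mathrm{ALG}$. Together with (3), this proves (1).

For (2), Lemma 5 gives $2\,\mathrm{ALG}\ge\mathbb E[h(Q)+\frac12f(Q)+\frac12m(Q)]$. Apply Lemma 4 to each of $h,f,m$ and discard some nonnegative terms:
$$18\,\mathrm{ALG}\ge4h(\emptyset)+2\,\mathrm{OPT}+2\big[h(N_1\setminus O_1)+m(\emptyset)\big]+\big[h(N_1)+m(O_1)\big]+f(O_1)+\tfrac12f(N_1).$$
Because $f(A)+f(B)\ge f(A\cap B)$, the first bracket is at least $h(\emptyset)$ and the second is at least $\mathrm{OPT}$. Also $h(\emptyset)\ge\mathrm{OPT}-f(O_1)$. Thus
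$$18\,\mathrm{ALG}\ge9\,\mathrm{OPT}-5f(O_1)+\tfrac12f(N_1).$$
Lemma 5 for $Z$, with coefficients $\frac14$ and $1$, gives $f(O_1)\le\frac94\mathrm{ALG}-f(N_1)$. Substituting proves (2). □

**Corollary 9.** *Algorithm 1 is a $2$-batch algorithm with ratio $1/2.83>0.3533$.*

*Proof.* Use (1) if $f(N_1)\le0.69\,\mathrm{ALG}$, and (2) otherwise. □

### 2.2 Fully Dynamic Algorithm for USM with Worst-Case Updates

#### 2.2.1 Setting

Updates are arbitrary and unannounced, and deleted elements may return. We are given a $p$-batch algorithm with ratio $\rho$, and we fix a large integer $k$.

#### 2.2.2 Algorithm Description

The filter below selects most of a set $U$, in such a way that $B$ deletions do little harm to the selection. It builds disjoint sets $R^1,\dots,R^k$. The *current weight* of an undecided element $u$ is $\max_jf(u\mid R^j)^+$. It can only decrease as the filter runs.

**Algorithm 2** Filter

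```
function Filter(U, B)
    M ← (k² + 1)B,  J ← ⌈log₂ M⌉,  N, R¹, …, Rᵏ ← ∅
    for r = 0 to J do
        postpone the M undecided elements of largest current weight
            (all of them, if fewer remain)
        for each undecided u in turn, with probability θ_r = 2^(r−J) do
            add u to N and record its current weight as w(u)
            if w(u) > 0, add u to a set Rʲ attaining that weight
    return N, R¹, …, Rᵏ
```

An element is decided once it is postponed or added to $N$. Since $\theta_J=1$, all elements end up decided.

Let $\beta=\lceil n^{1/p}\rceil$ and $B_i=\beta^{p-i}$, and put $V_t=V_0$ for $t<0$. For each level $i<p$, divide time into blocks $[s,s+B_i)$ with $s$ a multiple of $B_i$. Each block has a *job*. For $i>1$, its parent is the job of the level-$(i-1)$ block containing it. The job does the following.

1. It copies the batches $N_1,\dots,N_{i-1}$ and the state of the batch algorithm from its parent, if it has one.
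2. It sets $U_i=V_{s-2B_i}\setminus N_{<i}$ and obtains $N_i$ from $\mathrm{Filter}(U_i,3B_i)$.
3. It runs stage $i$ of the batch algorithm on $N_i$.

The job spreads its queries evenly over the updates in $[s-2B_i,s-B_i)$. Its parent has finished by then, because $B_{i-1}\ge2B_i$. Jobs starting at or before time $0$ have empty batches and need only the value $f(\emptyset)$.

At time $t$, take the jobs of the blocks containing $t$. On a copy of their final state, run stage $p$ with $N_p=V_t\setminus N_{<p}$, and call the result $S$. Output $\mathrm{Repair}(S)$, where $D=N_{\le p}\setminus V_t$ and $R^j$ is the union of the $j$-th sets of these jobs' filters.

#### 2.2.3 Analysis

**Theorem 10.** *Fix $p\ge2$ and $\epsilon>0$. A $p$-batch algorithm with ratio $\rho$ yields a fully dynamic algorithm with ratio $\rho-\epsilon$ and $O(n^{1/p}\log^2n)$ worst-case queries. For $p=2$ the bound is $O(\sqrt n\log n)$. With known deletion times, the ratio is $\rho$ and the bound is $O(n^{1/p})$.*

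*Proof.* The first two claims follow from Lemmas 12 and 13.

With known deletion times, replace the filter by postponing exactly the elements deleted before the job's block ends. There are at most $3B_i$ of them, and finding them takes no queries. Then $D=\emptyset$, we output $S$ itself, and both logarithmic factors in Lemma 13 disappear. This variant also covers a nonempty initial set with a known deletion order. The $O(p)$ required jobs that start by time $0$ are run as preprocessing, with $O(n)$ queries. □

**Lemma 11.** *For every fixed $D\subseteq U$ with $|D|\le B$, the filter satisfies $\mathbb E\,w(N\cap D)\le\frac3k\mathrm{opt}(U\setminus D)$.*

*Proof.* Submodularity gives $f(R^j\setminus D)\ge w(R^j\setminus D)$ for each $j$. Hence $w(N\setminus D)\le k\,\mathrm{opt}(U\setminus D)$.

Let $\tau_r$ be the least weight among the elements postponed in round $r$, or $0$ if fewer than $M$ were postponed. Round $r$ contributes at most $B\theta_r\mathbb E\tau_r$ to $\mathbb E\,w(N\cap D)$. Since $M>B$, we have $\tau_0\le\mathrm{opt}(U\setminus D)$. Also $\theta_0\le1/M$.

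Now let $r\ge1$. If $\tau_r>0$, then at least $M-B$ elements outside $D$ are postponed in round $r$. Each was scanned in round $r-1$, with weight at least $\tau_r$ at its turn. Each coin is independent of the weight at that turn. So round $r-1$ contributes at least $\theta_{r-1}(M-B)\mathbb E\tau_r$ to $\mathbb E\,w(N\setminus D)$. Summing over $r$ and using $\theta_r=2\theta_{r-1}$,
$$\mathbb E\,w(N\cap D)\le\frac BM\mathrm{opt}(U\setminus D)+\frac{2B}{M-B}\mathbb E\,w(N\setminus D)\le\frac3k\mathrm{opt}(U\setminus D).\qquad\square$$

**Lemma 12 (Approximation Guarantee).** *The output at time $t$ has expected value at least $(\rho-(3p+1)/k)\mathrm{OPT}_t$.*

*Proof.* The batches do not depend on the coins of the batch algorithm, and their union contains $V_t$. Hence $\mathbb Ef(S)\ge\rho\,\mathrm{OPT}_t$.

The set $U_i\setminus V_t$ has at most $3B_i$ elements and is determined before the level-$i$ filter tosses its coins. Lemma 11 therefore gives $\mathbb E\,w(D)\le(3p/k)\mathrm{OPT}_t$. Listing $D$ in reverse order of selection satisfies the hypothesis of Lemma 6, which completes the proof. □

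**Lemma 13.** *Every update takes $O(\beta\log^2n)$ queries, and $O(\beta\log n)$ if $p=2$.*

*Proof.* A level-$i$ job makes $O((|U_i|+1)\log n)$ queries and postpones $O(B_i\log n)$ elements. Each element passed to the next level was either postponed or inserted within $3B_i$ updates of the job's start. Thus $|U_1|\le\beta B_1$, $|U_i|=O(\beta B_i\log n)$ for $1<i<p$, and $|N_p|=O(\beta\log n)$. One job per level runs at a time, and a level-$i$ job is spread over $B_i$ updates. □

Corollary 9 and Theorem 10 give the algorithm in part 2 of Theorem 1.

**Remark 14 (Querying only active elements).** The ratio $0.353$ is also attainable with $O(\sqrt n\log n)$ amortized queries, all on active elements. Run each job at once at the start of its block, on the set active then. In Stage2, replace $X,Y,Q,Z$ by their repaired versions before making any query. For $S\subseteq N_1$ and $T\subseteq N_2$ we have $\mathrm{Repair}(S)\cup T=\mathrm{Repair}(S\cup T)$, so Lemma 6 applies to each term on the right of Lemma 5. Let $\mathrm{ALG}'$ be the new expected output given the filter's coins. The proof of Lemma 8 then holds with $(\mathrm{ALG}'+w(D))/(1-1/k)$ in place of $\mathrm{ALG}$, and Lemma 11 bounds $\mathbb E\,w(D)$.

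### 2.3 Fully Dynamic Algorithm for USM with Amortized Updates

#### 2.3.1 Setting

Updates remain unannounced, but no element is inserted twice. Fix a large integer $k$ and let $\sigma=15/64$.

#### 2.3.2 Algorithm Description

Divide time into phases of $B=\lceil\sqrt n\log n\rceil$ updates. If a phase starts with at most $B$ active elements, output $\mathrm{Extend}(\emptyset,V_t)$ throughout it.

Otherwise, let $v$ be the larger of $f(\emptyset)$ and the $(B+1)$-st largest singleton value at the start of the phase. Then $\mathrm{OPT}_t\ge v$ during the phase. Call $u$ *large* if $f(\{u\})>v$, and *huge* if $f(\{u\})>knv$. At most $2B$ large elements occur in the phase. Whenever a huge element is active, we output the result of double greedy on the active large elements. The other elements contribute at most $nv\le\mathrm{OPT}_t/k$, so the ratio at such times is at least $(1-1/k)/2$.

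All other outputs come from Algorithm 3. It runs throughout the phase and ignores huge elements, so from now on $V_t$ excludes them. Every subset of $V_t$ then has value at most $2kn^2v$. In particular, we may assume $v>0$.

The algorithm stores a first batch $N_1$ and its still active part $C$. Elements carry colors, and $C^j$ is the part of $C$ with color $j$. Each phase begins with a call to Merge.

**Algorithm 3** Amortized updates

```
function Merge()
    C ← V_t;  color C independently and uniformly from {1, …, k}
    Refresh()

function Refresh()
    N₁ ← C,  L ← 0,  Stage1(N₁)
    e ← max{v, value of deterministic double greedy on N₁}

function Update()
    if the update deletes some u ∈ C then
        C ← C − u,  w(u) ← maxⱼ f(u | Cʲ)⁺,  L ← L + w(u)
        if L > e/k then Refresh()
    if f(V_t \ N₁ | N₁) < −σ f(N₁) − v/k then Merge()
    return Repair(Stage2(V_t \ N₁))
```

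Here Repair uses $D=N_1\setminus C$ and the color classes of $N_1$. Deterministic double greedy is a $1/3$-approximation with linearly many queries [BFNS15].

#### 2.3.3 Analysis

**Theorem 15.** *If no element is inserted twice, there is a fully dynamic algorithm for USM with ratio $0.434$ and $O(\sqrt n\log n)$ expected amortized queries.*

*Proof.* Since $960/2209>0.4345$, Lemma 16 gives the ratio for large $k$. By Lemmas 17 and 18, a phase makes $O(\log^2n)$ calls to Refresh in expectation, and each costs $O(n)$. The remaining work is $O(B)$ per update. The first phase makes no such calls. Charging each later phase's calls to the preceding $B$ updates gives the bound. □

**Lemma 16 (Approximation Guarantee).** *When no huge element is active, the output has expected value at least $(\frac{960}{2209}-\frac3k)\mathrm{OPT}_t$.*

*Proof.* Condition on the colors. They determine all rebuilding times, and hence $N_1$ and $N_2=V_t\setminus N_1$. Let $M=\mathrm{opt}(N_1\cup N_2)$, which is at least each of $\mathrm{OPT}_t$, $v$ and $e$.

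When Stage2 is called, $f(N_1\cup N_2)\ge\frac{49}{64}f(N_1)-v/k$. By (1), its result has expected value at least $\frac{960}{2209}(1-1/k)M$. Also $w(D)=L\le M/k$. Apply Lemma 6 with $D$ listed in order of deletion. □

**Lemma 17.** *Every phase has $O(\log n)$ merges.*

*Proof.* Number the merges triggered by the test as $1,\dots,r$. Let $N_1^s,N_2^s$ be the batches that triggered merge $s$, and let
$$d_s=-f(N_2^s\mid N_1^s)>\sigma f(N_1^s)+v/k.$$

Fix $s$. Start from $N_1^s$ and add $N_2^s,N_2^{s+1},\dots,N_2^r$ in order. Since $N_1^{j+1}\subseteq N_1^j\cup N_2^j$, the accumulated set contains $N_1^j$ when $N_2^j$ is added. It is also disjoint from $N_2^j$, whose elements were first inserted after the preceding merge. By submodularity, this addition lowers the value by at least $d_j$.

The final value is nonnegative, so
$$T_s:=\sum_{j\ge s}d_j\le f(N_1^s)<d_s/\sigma.$$
Therefore $T_{s+1}\le(1-\sigma)T_s$. As $T_1\le2kn^2v$ and $T_r>v/k$, we get $r=O(\log n)$. □

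**Lemma 18.** *Condition on the history before a merge chooses its colors. The expected number of refreshes from that merge to the next one is $O(\log n)$.*

*Proof.* Follow the shrinking set $C$ to the end of the phase, ignoring later merges. Its evolution is fixed by the updates. Let $C_u$ denote this set just after $u$ is deleted.

Fix $i\ge0$, and consider the deletions after the first moment at which $\mathrm{opt}(C)\le2^iv$. Among them, take the elements of color $j$ with $f(u\mid C_u^j)>0$. Adding these elements in reverse order of deletion shows that their marginals sum to at most $2^iv$. The color of $u$ is independent of $C_u^j$. Summing over all the deletions considered, whatever their color, we therefore get $\mathbb E\sum_uf(u\mid C_u^j)^+\le k2^iv$. Hence $\mathbb E\sum_uw(u)\le k^22^iv$.

Assign each refresh triggered by $L$ to the least $i\ge0$ for which the outgoing batch has $\mathrm{opt}(N_1)\le2^iv$. That batch had $e\ge2^iv/6$. So the refresh uses up more than $2^iv/(6k)$ of the weight bounded above. Each $i$ thus receives at most $6k^3$ refreshes in expectation, and only $O(\log n)$ values of $i$ occur. □

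## 3 The Optimal Worst-Case Algorithm

### 3.1 Setting

Call a function on a cube *regular* if it is nonnegative, its gradient is Lipschitz, and each partial derivative is nonincreasing in each variable. The last condition is equivalent to all Hessian entries being nonpositive almost everywhere.

**Definition 19 (Templates).** *Let $E_1,\dots,E_p$ be disjoint, finite, nonempty sets of classes, with union $E$. Give each $e\in E$ a rational $\alpha_e\in(0,1)$.*

*A chain is a tuple of regular functions $\Phi_i(a,b)$, for $1\le i\le p$ and $a,b\in[0,1]^{E_{\le i}}$, with the following property. For $i\ge2$, the difference $\Phi_i-\Phi_{i-1}$ is nonincreasing in the variables of $E_{<i}$, and it is nonnegative when the variables of $E_i$ are zero.*

*For $e\in E_i$ and $z\in[0,1]^{E_{\le i}}$, put*
$$\Delta_e(z)=(1-\alpha_e)\,\partial_{a_e}\Phi_i(z,z)-\alpha_e\,\partial_{b_e}\Phi_i(z,z).$$
*A template is a chain in which every $\Delta_e$ vanishes identically. Define*
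$$\rho_p=\inf\frac{\max_z\Phi_p(z,z)}{\Phi_p(\mathbf1,\mathbf0)},$$
*where the infimum is over all $E$, all $\alpha$, and all templates with $\Phi_p(\mathbf1,\mathbf0)>0$.*

A class models a large group of elements, of which an $\alpha_e$ fraction are good. The variables $a_e$ and $b_e$ are the selected fractions of its good and bad elements. The condition $\Delta_e=0$ says that the two kinds have equal marginals when their batch arrives. Constant templates show that $\rho_p\le1$. Repeating the last function shows that $\rho_{p+1}\le\rho_p$.

### 3.2 Algorithm Description

Fix an integer $K\ge\max\{2p,8\}$ and let $\delta=1/K$. Let each $E_i$ have $K-1$ classes, whose values $\alpha_e$ are $\delta,2\delta,\dots,1-\delta$. Let $\mathcal K$ be the set of chains on these classes with values at most $2$, and with first and second partial derivatives at most $4K^2$ in absolute value. The algorithm's table comes from the next lemma.

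**Lemma 20 (Certificate).** *There are a finitely supported distribution $\pi$ on $[0,1]^E$, finite sets $Z_i\subseteq[0,1]^{E_{\le i}}$, and reals $\lambda_e(z)$ such that every $\Phi\in\mathcal K$ satisfies*
$$\mathbb E_{z\sim\pi}\Phi_p(z,z)-\rho_p\Phi_p(\mathbf1,\mathbf0)+\sum_{i=1}^p\sum_{e\in E_i}\sum_{z\in Z_i}\lambda_e(z)\Delta_e(z)\ge-\delta.\tag{4}$$

*Proof.* The set $\mathcal K$ is convex, and it is compact in the $C^1$ norm by the Arzelà–Ascoli theorem. The finitely supported pairs $(\pi,\lambda)$ form a convex set. The left side of (4) is affine in each of its two arguments and continuous in $\Phi$. Under these conditions the minimax theorem [Sio58] allows us to exchange $\min_\Phi$ and $\sup_{\pi,\lambda}$.

It remains to check that the supremum is nonnegative for each fixed $\Phi$. If some $\Delta_e(z)\ne0$, scale $\lambda_e(z)$. Otherwise $\Phi$ is a template, and we put all of $\pi$ on a maximizer of $\Phi_p(z,z)$. □

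Let $C\ge1$ bound $\sum_z|\lambda_e(z)|$ for all $e$, and let $T=\lceil(2CK^2)^2\rceil$.

The algorithm declares each element *forced in*, *forced out* or *free*. Each free $u\in N_i$ gets a label $\tau(u)\in E_i$. The procedure $\mathrm{Sample}_i(z)$ draws a fresh uniform $\theta\in[0,\delta]$. It returns the forced-in elements of $N_{\le i}$, together with each free $u\in N_{\le i}$ independently with probability $\theta+(1-\delta)z_{\tau(u)}$.

**Algorithm 4** Stage $i$ of the optimal batch algorithm

1. Independently force each $u\in N_i$ in with probability $\delta$, force it out with probability $\delta$, and otherwise leave it free. Let $I$ and $J$ be all elements forced in and out so far.
2. For each free $u\in N_i$, set $y_u=\delta$ and
$$w_u=f(u\mid I)^++\big(-f(u\mid N_{\le i}\setminus(J\cup\{u\}))\big)^+.\tag{5}$$
3. Repeat the following for $T$ rounds.
   - Label each free $u\in N_i$ with the class $\tau(u)\in E_i$ whose $\alpha$ is nearest to $y_u$.
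   - Draw $S_z=\mathrm{Sample}_i(z)$ for each $z\in Z_i$.
   - For each free $u\in N_i$, compute $\ell_u=\sum_{z\in Z_i}\lambda_{\tau(u)}(z)f(u\mid S_z-u)$. If $w_u>0$, replace $y_u$ by the projection of $y_u+\ell_u/(Cw_u\sqrt T)$ onto $[\delta,1-\delta]$.
4. Pick one round uniformly at random. Restore the values $y_u$ and the labels that were in use when that round's samples were drawn.

After stage $p$, draw $z\sim\pi$ and output $\mathrm{Sample}_p(z)$. Stage $i$ makes $O(|N_i|+1)$ queries, because the table depends only on $p$ and $K$.

### 3.3 Analysis

**Theorem 21.** *Fix $p\ge2$ and $\epsilon>0$. There is a fully dynamic algorithm for USM with ratio $\rho_p-\epsilon$ and $O(n^{1/p}\log^2n)$ worst-case queries. No algorithm has ratio $\rho_p+\epsilon$ with $o(n^{1/(p-1)}/\log^2n)$ worst-case queries, even under insertions alone.*

*Proof.* Combine Lemma 22 with Theorem 10 for the algorithm. The lower bound is Theorem 25 in Appendix A. □

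**Lemma 22 (Approximation Guarantee).** *Algorithm 4 has ratio at least $\rho_p-(3p+9)\delta$.*

*Proof.* Let $O$ be optimal in $N_{\le p}$. We may assume $f(O)>0$, and we scale so that $f(O)=1$. We turn the execution into a chain and apply (4).

*The chain.* Put $o_u=1-\delta$ for $u\in O$ and $o_u=\delta$ otherwise. For the analysis only, call each free element *good*, independently, with probability
$$o_u+\alpha_{\tau(u)}-y_u.\tag{6}$$
Here $y_u$ and $\tau(u)$ are the restored values. This is a valid probability because $|\alpha_{\tau(u)}-y_u|\le\delta$.

Define a vector $\xi_i(a,b)$ as follows. It is $1$ on forced-in elements of $N_{\le i}$. It is $0$ on forced-out elements and outside $N_{\le i}$. On a free $u\in N_{\le i}$ it is $\theta+(1-\delta)a_{\tau(u)}$ if $u$ is good, and $\theta+(1-\delta)b_{\tau(u)}$ otherwise. With $F$ the multilinear extension of $f$, set
$$\Phi_i(a,b)=\mathbb EF(\xi_i(a,b))+2i\delta.$$
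The expectation is over the execution, the good elements, and a uniform $\theta\in[0,\delta]$.

Each $\Phi_i$ is regular, since $F$ is regular and $\xi_i$ is affine with nonnegative coefficients. Its values are at most $2$. By submodularity, $\Phi_i-\Phi_{i-1}$ is nonincreasing in the earlier variables.

Suppose the variables of $E_i$ are zero, and condition on $\theta$ and everything concerning earlier batches. Each element of $N_i$ is then selected with probability at most $2\delta$. By Lemma 3 this loses at most $2\delta$, so $\Phi_i\ge\Phi_{i-1}$ there. Thus $\Phi$ is a chain.

*The derivative bounds.* Fix $i$, and define $w_u$ by (5) for all free $u\in N_{\le i}$. Then $|f(u\mid S-u)|\le w_u$ whenever $I\subseteq S\subseteq N_{\le i}\setminus J$.

We have $\sum_{u\in I}f(u\mid I-u)^+\le1$, because the elements with positive terms form a set whose value is at least this sum. The status of $u$ is independent of $I-u$, so $\mathbb E\sum_{u\text{ free}}f(u\mid I)^+\le K$. The same argument applies to $J$ and the function $S\mapsto f(N_{\le i}\setminus S)$. Hence
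$$\mathbb E\sum_{u\text{ free}}w_u\le2K.\tag{7}$$
This bounds the first derivatives of $\Phi_i$.

The Hessian entries of $\Phi_i$ are nonpositive, and their sum is $(1-\delta)^2\,\mathbb E\,\partial_\theta^2F(\xi_i)$. Integrate over $\theta\in[0,\delta]$ and use $|\partial_\theta F(\xi_i)|\le\sum_uw_u$. By (7), the sum is at least $-4K^2$. Therefore $\Phi\in\mathcal K$.

*The three terms of (4).* On the diagonal $a=b$, goodness plays no role. So the first term is $\mathbb Ef(S)+2p\delta$, where $S$ is the output.

Next consider a set drawn from $\xi_p(\mathbf1,\mathbf0)$. It disagrees with $O$ on any given element with probability at most $4\delta$. Indeed, forcing accounts for at most $\delta$, the choice (6) for at most $2\delta$, and the shift by $\theta$ for at most $\delta$. Lemma 3 gives $\Phi_p(\mathbf1,\mathbf0)\ge1-8\delta$.

Finally, for $e\in E_i$, the chain rule and (6) give
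$$\begin{aligned}\Delta_e(z)&=(1-\delta)\,\mathbb E\sum_{u:\tau(u)=e}\big(\mathbb 1[u\text{ good}]-\alpha_e\big)\,\partial_uF(\xi_i(z,z))\\&=(1-\delta)\,\mathbb E\sum_{u:\tau(u)=e}(o_u-y_u)\,\partial_uF(\xi_i(z,z)).\end{aligned}$$
The samples in each round estimate these derivatives without bias, and the restored round is uniform. With superscripts denoting rounds, it follows that
$$\sum_{e\in E_i}\sum_{z\in Z_i}\lambda_e(z)\Delta_e(z)=\frac{1-\delta}{T}\,\mathbb E\sum_{u\in N_i\text{ free}}\ \sum_{r=1}^T(o_u-y_u^r)\ell_u^r.\tag{8}$$

The inner sum is the regret of projected gradient ascent [Zin03]. We have $|\ell_u^r|\le Cw_u$, so it vanishes if $w_u=0$. Otherwise, with $\eta=1/(Cw_u\sqrt T)$,
$$2\eta(o_u-y_u^r)\ell_u^r\le(o_u-y_u^r)^2-(o_u-y_u^{r+1})^2+\eta^2(\ell_u^r)^2.$$
Summing over $r$ bounds the regret by $Cw_u\sqrt T$. By (7), expression (8) is at most $2KC/\sqrt T\le\delta$.

Substituting the three estimates into (4) gives $\mathbb Ef(S)\ge\rho_p(1-8\delta)-(3p+1)\delta$. □

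**Lemma 23.** $0.353<\rho_2<0.403$.

*Proof.* Corollary 9 and Theorem 10 give ratio $1/2.83$ under insertions with $O(\sqrt n)$ worst-case queries. Theorem 25 then forces $\rho_2\ge1/2.83$.

For the upper bound, use one class per level. The first has variables $a,b$ and parameter $\alpha$. The second has variables $a',b'$ and parameter $1/2$. With $w=0.483$, set
$$x=\alpha a+(1-\alpha)b,\qquad\kappa=w(1-b)-xb,$$
$$\Phi_1=x,\qquad\Phi_2=x+(a'+b'-a'b')\kappa+a'+b'-2a'b'.$$
The function $\kappa$ is nonincreasing, has nonpositive second derivatives, and is at least $-x$. It follows that $(\Phi_1,\Phi_2)$ is a chain. It is a template because $\Phi_1$ depends only on $x$ and $\Phi_2$ is symmetric in $a',b'$. Moreover, $\Phi_2(\mathbf1,\mathbf0)=\alpha+w+1$.

On the diagonal, write $y=a'=b'$. There $\kappa+1=(1-x)(1+w+x)$, and
$$\Phi_2=x+2y(\kappa+1)-y^2(\kappa+2)\le x+\frac{(\kappa+1)^2}{\kappa+2}.$$
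This is at most $1$ provided that $g(x)=(1-x)(w+x)(1+w+x)\le1$. The function $\ln g$ is concave on $[0,1)$, with $g(0.4)<0.998$ and $-0.004<(\ln g)'(0.4)<0$. Hence $g\le0.998\,e^{0.0016}<1$. Letting $\alpha\to1$ gives $\rho_2\le1/2.483<0.403$. □

## A Lower Bounds

### A.1 Setting

Fix classes $E$ and parameters $\alpha$ as in Definition 19. Write $x_e=\alpha_ea_e+(1-\alpha_e)b_e$ and $d_e=a_e-b_e$. For a given $\eta>0$, a point is *balanced* if $\|d\|\le\eta$.

Call a function $G(a,b)$ *$\eta$-flat* if the following holds for each $i$. On balanced points whose variables in $E_{>i}$ are zero, $G$ is determined by $x$ and $(d_e)_{e\in E_{<i}}$.

Choose sizes $n_1,\dots,n_p\le n$ divisible by the denominators of all $\alpha_e$. For each $e\in E_i$, create a group of $n_i$ elements, and secretly mark a uniformly random $\alpha_e$ fraction of them as good. For a set $S$, let $a_e(S)$ and $b_e(S)$ be the fractions of the good and bad elements of group $e$ that it contains. Note that $x(S)$ does not depend on the marking.

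If $G$ is regular, then $f_G(S)=G(a(S),b(S))$ is nonnegative and submodular. We reveal the elements level by level.

**Lemma 24 (Hiding).** *Let $G$ be $\eta$-flat. There is a constant $C$ for which the following holds. Suppose an algorithm makes at most $n^2$ queries to $f_G$, and at most $q_i$ of them after level $i+1$ begins to arrive, where $q_p=0$. If $n_i\ge C(q_i+1)\log n$ for all $i$, then its final output is balanced with probability $1-O(1/n)$.*

*Proof.* Fix the algorithm's coins and treat the output as one more query. If there is a first unbalanced query, it has $|d_e|>\eta/|E|$ for some $i$ and some $e\in E_i$. We bound the probability of this for a fixed $i$ and $e$, conditioning on the markings of all other levels.

Consider the answers that precede the first unbalanced query. By flatness, those given before level $i+1$ begins do not depend on the marking of level $i$. Each later answer is determined by the numbers of good level-$i$ elements that the query takes from each group. So it has at most $(n+1)^{|E|}$ possible values.

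The first unbalanced query therefore lies in a family of at most $(n^2+1)(n+1)^{|E|q_i}$ sets, and this family does not depend on the marking of level $i$. By Hoeffding's inequality for sampling without replacement, each fixed set has $|d_e|>\eta/|E|$ with probability $e^{-\Omega(n_i)}$. A union bound completes the proof. □

### A.2 Worst-Case Updates

**Theorem 25.** *Fix $p\ge2$ and $\epsilon>0$. No insertion-only algorithm has ratio $\rho_p+\epsilon$ with $q=o(n^{1/(p-1)}/\log^2n)$ worst-case queries.*

*Proof.* Choose a template whose ratio is below $\rho_p+\epsilon/3$. Lemma 26 turns it into a regular $\eta$-flat function $G$ whose balanced values are at most $(\rho_p+\epsilon/2)G(\mathbf1,\mathbf0)$.

We may assume $q\ge1$. Take $n_p=\Theta(\log n)$ and $n_i=\Theta(qn_{i+1}\log n)$, with sufficiently large constants. The total number of elements is $O((q\log n)^{p-1}\log n)=o(n)$. Insert them level by level. At most $q|E|n_{i+1}$ queries follow the start of level $i+1$, so Lemma 24 applies.

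Since $G$ is bounded, the final output has expected value at most $(\rho_p+\epsilon/2+o(1))G(\mathbf1,\mathbf0)$. The good elements have value $G(\mathbf1,\mathbf0)$. Hence some marking contradicts the claimed ratio. □

**Lemma 26.** *Fix a template $\Phi$. For every small $\gamma>0$ there are $\eta>0$ and a regular $\eta$-flat function $G$ such that $G(\mathbf1,\mathbf0)\ge\Phi_p(\mathbf1,\mathbf0)-O(\gamma)$, and $G\le\max_z\Phi_p(z,z)+O(\gamma)$ on balanced points. The hidden constants depend only on the template.*

*Proof.* We flatten each $\Phi_i$ and then join the results.

*Step 1: flattening.* Fix $i$, and in this step restrict $d$ to $E_{\le i}$. Obtain $\Phi_i^\circ$ from $\Phi_i$ by substituting $x_e$ for both $a_e$ and $b_e$, for every $e\in E_i$. This function is regular.

Let $D=\Phi_i-\Phi_i^\circ$. On the diagonal, $D$ is zero, and each of its partial derivatives is either zero or $\pm\Delta_e=0$. Its gradient is Lipschitz, so $\|\nabla D\|=O(\|d\|)$ and $|D|=O(\|d\|^2)$.

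Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=\chi_0(\gamma\ln(1/\|d\|))$, with $\chi=1$ at $d=0$, and let $\eta=e^{-2/\gamma}$. The first derivatives of $\chi$ are $O(\gamma/\|d\|)$, and its second derivatives are $O(\gamma/\|d\|^2)$. Consider
$$\hat\Phi_i=\Phi_i-\chi D=(1-\chi)\Phi_i+\chi\Phi_i^\circ\ge0.$$
Its Hessian is $(1-\chi)\nabla^2\Phi_i+\chi\nabla^2\Phi_i^\circ+O(\gamma)$ almost everywhere. It is within $O(\gamma)$ of $\Phi_i$ in the $C^1$ norm, because $\chi$ vanishes for $\|d\|\ge e^{-1/\gamma}$. It equals $\Phi_i^\circ$ for $\|d\|\le\eta$.

Let $s_i=\sum_{e\in E_{\le i}}x_e$ and $J_i=s_i(|E|-s_i)+i(|E|+1-s_i)\ge0$. Every Hessian entry of $J_i$ in the variables of $E_{\le i}$ is a negative constant. The difference $J_i-J_{i-1}$ has derivative at most $-1$ in each earlier $x_e$, and it is at least $1$ when the variables of $E_i$ vanish.

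For a large enough constant $C$, the functions $\tilde\Phi_i=\hat\Phi_i+C\gamma J_i$ therefore form a chain. Moreover, $\tilde\Phi_i-\tilde\Phi_{i-1}$ is strictly positive when the variables of $E_i$ vanish.

*Step 2: joining.* Let $t_i=\sum_{e\in E_{\ge i}}x_e$, with $t_{p+1}=0$. Put $G_i=\tilde\Phi_i+Lt_{i+1}$ and $H_i=G_i-G_{i-1}$. For large $L$, each $H_i$ is nonincreasing in every variable. By compactness, there is $0<\zeta\le\min_e\alpha_e$ such that $H_i\ge0$ whenever $t_i\le\zeta$.

Let $\psi(t)=1-((1-t/\zeta)^+)^2$, and define
$$G=G_1+\sum_{i=2}^p\psi(t_i)H_i.$$
Since $t_2\ge\dots\ge t_p$, the function $G$ is pointwise a convex combination of the $G_i$, so it is nonnegative. Its Hessian is the same combination of their Hessians, plus the terms
$$\psi'(t_i)\big(\nabla t_i\nabla H_i^\top+\nabla H_i\nabla t_i^\top\big)+\psi''(t_i)H_i\,\nabla t_i\nabla t_i^\top.$$
These are entrywise nonpositive, because $\psi'\ge0$, $\psi''\le0$, and $\psi''=0$ for $t>\zeta$. Thus $G$ is regular.

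If $t_{i+1}=0$, only $G_1,\dots,G_i$ receive weight, and the weights depend only on $x$. Step 1 then shows that $G$ is $\eta$-flat.

Finally, $G_p-G=\sum_{i\ge2}(1-\psi(t_i))H_i\ge0$, with equality at $(\mathbf1,\mathbf0)$. Both value bounds follow from $G_p=\Phi_p+O(\gamma)$ and $\eta=O(\gamma)$. □

### A.3 Amortized Updates

**Theorem 27.** *For fixed $\epsilon>0$, no fully dynamic algorithm has ratio $8/17+\epsilon$ with $q=o(n/\log^2n)$ expected amortized queries. This holds even if each element is inserted once and deletion times are known.*

*Proof.* Fix a small rational $\eta>0$. Use two levels with one class each. The first has variables $a,b$ and parameter $1-\eta$. The second has variables $a',b'$ and parameter $1/2$. Put
$$y=\frac{a'+b'}2,\qquad\phi=y^2-\tfrac14\big((|a'-b'|-\eta)^+\big)^2,\qquad G=\tfrac34\big[2(2-b)y-(3-b)\phi\big].$$
The function $\phi$ has nonnegative second derivatives and first derivatives at most $1$, and $\phi\le y$. Hence $G$ is regular. It vanishes when $a'=b'=0$, and it is $\eta$-flat.

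Take one first-level group $N$ of size about $n/2$, and $n$ second-level groups $W_1,\dots,W_n$ of size $\Theta(\log n)$, with a sufficiently large constant. For each $j$, draw an independent marking of $N\cup W_j$, and let $f_j$ be the resulting function $f_G$. Define
$$f(S)=\frac58\cdot\frac{|S\cap N|}{|N|}+\sum_{j=1}^nf_j\big(S\cap(N\cup W_j)\big).$$
This function is nonnegative and submodular. Insert $N$. Then, for each $j$ in turn, insert $W_j$ and delete it again.

When $N\cup W_j$ is active, the good elements of marking $j$ have value $\frac{17}8-O(\eta)$. An active set that is balanced for this marking, with $x=|S\cap N|/|N|$, has value
$$\tfrac58x+\tfrac34\big[2(2-x)y-(3-x)y^2\big]+O(\eta).$$
The main term is affine in $x$. It equals $\frac34(4y-3y^2)\le1$ at $x=0$, and $\frac58+\frac32y(1-y)\le1$ at $x=1$. So balanced sets have value at most $1+O(\eta)$.

There are $O(n\log n)$ updates, so the expected total number of queries is $O(qn\log n)=o(n^2)$. For some $j$, the expected number made while $W_j$ is being inserted is $O(q\log n)=o(n/\log n)$. Reveal all other markings to the algorithm, so that a query to $f$ can be answered with one query to $f_j$.

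Stop the algorithm if it exceeds the query limits of Lemma 24. By Markov's inequality, this happens with probability $o(1)$. Hence its output after the insertion of $W_j$ is balanced with probability $1-o(1)$. Values of active sets are bounded, so its ratio is at most $8/17+O(\eta)+o(1)$. □
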